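# Sum-product inference in connected Dynamic Bayesian Networks with less memory than the minimum interface

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask how long exact inference in a dynamic Bayesian network takes when a message on the minimum interface does not fit in memory. Chopin and Wuillemin (2010) compute the size $N$ of this interface in polynomial time and use it to bound clique sizes from above. We show that $N$ also gives lower bounds. We consider networks whose unrolled moral graph is connected, and straight-line programs that use additions, multiplications and nonnegative constants, with the tables of all slices as independent inputs. For a fixed network, $2N+4$ registers allow time linear in the length $T$, while fewer than $N$ registers force time at least $T^{(1-o(1))\log\log T}$. We also determine the tradeoff below this threshold. If a slice has $T^{O(1)}$ states and $3\log T\le S\le(1-\varepsilon)N$ for a fixed $\varepsilon>0$, the optimal time with $S$ registers is $T^{(1+o(1))\log((N/S)\log T)}$. Finally, if no intermediate result may be reused, the optimal time for a fixed network is $\Theta(T^{1+\log N})$.

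## 1 Introduction

A *dynamic Bayesian network* (dBN) describes a process by repeating one slice of variables $T$ times. Exact inference usually sweeps the network from the past to the future. It carries a *message*, which is a table indexed by the configurations of an *interface*, a set of variables that separates the past from the future. Bilmes and Bartels (2003) showed the benefit of interfaces that spread over several slices. Chopin and Wuillemin (2010) found one of minimum size $N$ by a minimum cut computation.

Even the minimum size is exponential in the number of interface variables, so a single message may exceed the available memory. One can then save memory by conditioning, at some price in time. What is the least possible price? The answer is not evident from the graph, because an algorithm need not sweep the network. It may keep fragments of many messages, use cuts that depend on the values of the variables, and recompute what it has discarded.

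In this paper, we answer the question for connected networks and *sum-product programs*. These are fixed sequences of additions and multiplications, without negative constants, that must be correct for arbitrary tables. We prove that the minimum interface locates, within about a factor of two, the amount of memory at which the running time passes from linear to superpolynomial in $T$. Below this threshold, and in the range stated in the abstract, our upper and lower bounds on the exponent of $T$ agree, including the leading constant. The lower bounds are unconditional within the model. To our knowledge, the tradeoff is new even for hidden Markov models.

Section 2 introduces the networks and their interfaces. Section 3 defines the model of computation and reviews earlier work. Section 4 proves the results, section 5 gives examples, and section 6 concludes. We use basic facts on graphical models and entropy. All logarithms are in base 2.

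## 2 Dynamic Bayesian networks

We write $X_t^i$ for variable $i$ at time $t$, and $\mathbf X_t=\{X_t^1,\dots,X_t^h\}$ for slice $t$. Each variable has finitely many values, and at least two. The *size* of a set of variables is its number of joint configurations, and $s$ is the size of a slice. The *family* of a variable consists of the variable and its parents. Families are indexed by their variables, so each slice has $h$ families.

**Definition 1.** A *2-TBN* specifies the parents of each $X_0^i$ in $\mathbf X_0$, and a time-invariant pattern of parents of $X_t^i$ in $\mathbf X_{t-1}\cup\mathbf X_t$. The dBN $\mathcal G_T$ is its unrolling over slices $0,\dots,T$. The network $\mathcal G_\infty$ repeats the time-invariant pattern over all $t\in\mathbb Z$. In the *moral graphs* $\mathcal G_T^m$ and $\mathcal G_\infty^m$, two variables are adjacent when some family contains both. The 2-TBN is *connected* if $\mathcal G_\infty^m$ is connected.

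We assume that the 2-TBN is connected and that $T\ge2$.

### 2.1 Interfaces and boundaries

**Definition 2** (Chopin and Wuillemin, 2010)**.** An *interface* of $\mathcal G_t$ is a set of variables that meets every path from $\mathbf X_0$ to $\mathbf X_t$ in $\mathcal G_t^m$. We denote by $N$ the least size of an interface, over all $t\ge1$.

We have $2\le N\le s$.

For a set $F$ of families, the *boundary* $\partial F$ is the set of variables that occur both in a family of $F$ and in a family outside $F$. Any other variable is *inside*, if all families containing it are in $F$, or *outside*, if none is. An inside variable is never adjacent to an outside variable. A *past set* is a set of families of $\mathcal G_\infty$ that contains all sufficiently early families and no sufficiently late one.

**Proposition 1.**

*(a) Let $F$ be a set of families of $\mathcal G_T$ or $\mathcal G_\infty$. If one of the slices $a<b$ is entirely inside and the other entirely outside, then the part of $\partial F$ in slices $a,\dots,b$ has size at least $N$.*

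*(b) The least size of the boundary of a past set is $N$.*

*Proof.* Call a path from $\mathbf X_a$ to $\mathbf X_b$ a *crossing* if its inner nodes lie strictly between these slices. Every path from $\mathbf X_a$ to $\mathbf X_b$ contains a crossing. Up to a shift, the crossings are exactly those from $\mathbf X_0$ to $\mathbf X_{b-a}$ in $\mathcal G_{b-a}^m$. In (a), every crossing meets $\partial F$. This proves (a) and the lower bound in (b).

Conversely, place an interface $\mathbf I$ of size $N$ in $\mathcal G_\infty^m$. Let $A$ be the set of variables reachable from negative slices by paths that avoid $\mathbf I$. The families that meet $A$ form a past set, whose boundary is contained in $\mathbf I$. □

## 3 Exact inference and memory

Once the evidence is absorbed, each family has a table $\theta_t^i$, which varies with $t$. We regard all table entries as independent indeterminates. The probability of the evidence is

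$$Z_T=\sum_{x}\ \prod_{t=0}^T\prod_{i=1}^h\theta_t^i(x),$$

where $x$ ranges over the assignments of all variables and $\theta_t^i(x)$ is the entry selected by $x$. The unnormalized marginals of any one variable sum to $Z_T$, so lower bounds for $Z_T$ also bear on filtering and offline inference.

**Definition 3.** A *sum-product program* with $S$ registers and time $L$ is a sequence of instructions numbered $1,\dots,L$. Each instruction stores in a register the sum or the product of two operands. An operand is a previously written register, a table entry, or a nonnegative constant. The last instruction must compute the polynomial $Z_T$.

Instruction $g$ is *live at* $u$ if its result is in its register just after instruction $u$. Thus at most $S$ instructions are live at any $u$. The program is *cache-free* if every result is read at most once.

The input tables and the control of the program cost no memory, which only strengthens the lower bounds. The model covers variable elimination, division-free junction tree propagation, and recursive conditioning with any caching policy that ignores the numerical values.

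Several methods reduce the memory of inference. Binder et al. (1997) and Andrew and Bilmes (2012) store $O(\log T)$ messages for smoothing, and Darwiche (2001a) studies memory independent of $T$. These methods keep whole messages. Dechter and El Fattah (2001) store separator tables instead of clique tables. Recursive conditioning (Darwiche, 2001b) works with any cache size. These results are upper bounds.

Lower bounds for sum-product computation of iterated matrix products go back to Shamir and Snir (1980) and Jerrum and Snir (1982), who do not limit memory. Komarath et al. (2023) relate monotone complexity to treewidth, pathwidth and treedepth, for a fixed graph and growing domains. Arvind et al. (2009) separate monotone circuits of different constant widths, using polynomials built for that purpose.

The closest tradeoff concerns directed reachability. Edmonds et al. (1999) match the algorithm of Barnes et al. (1998) in a model of graph automata. Their bound is tight up to a constant factor in the exponent when the space is polynomially smaller than the graph. Our upper bound adapts the recursion of Barnes et al. Our lower bound applies to every connected 2-TBN, and to memory arbitrarily close to $N$.

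We use the parse trees of Jerrum and Snir. Fix a program. For each assignment $x$, trace the monomial of $x$ back from the last instruction. At a sum, choose an operand that contains the current monomial. At a product, factor it into monomials of the two operands, and follow those that are not constant. This gives the *parse tree* of $x$. Its inner nodes are labelled by instructions and have at most two children. Its leaves are table entries, one for each family. From now on we ignore instructions that occur in no parse tree.

**Lemma 1** (after Jerrum and Snir, 1982)**.** *If $g$ labels a node in the parse trees of both $x$ and $y$, then the same set $F_g$ of families lies below the two nodes, and $x$ and $y$ coincide on $\partial F_g$.*

*Proof.* Replace the subtree in the tree of $x$ by the subtree from the tree of $y$. Nothing cancels, so the resulting monomial occurs in $Z_T$. It has one entry from each table, so the two sets of families are equal. Its entries come from one assignment, so $x$ and $y$ coincide on the boundary. □

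We say that an assignment *agrees with* $g$ if it gives these values to $\partial F_g$.

## 4 The minimum interface as a memory threshold

We first build the programs. We then show that any program must hold interface configurations in its registers, and we deduce the lower bounds.

### 4.1 Building the programs

**Lemma 2.** *For each assignment $x_0$ of $\mathbf X_0$, the corresponding part of $Z_T$ equals $\prod_i\theta_0^i(x_0)\cdot A_1\cdots A_J$, where $J\le hT$. Each matrix $A_j$ has at most $N$ rows and $N$ columns. Each of its entries is a sum of at most $s^2$ products of at most $h$ table entries.*

*Proof.* The function $F\mapsto\log \mathrm{size}(\partial F)$ is a weighted hypergraph cut function, and is therefore submodular. Hence its minimizers among past sets are closed under intersection. Let $F$ be a minimizer, let $F+t$ be its shift by $t$ steps, and put $F^*=\bigcap_{t\ge0}(F+t)$. Since $F\subseteq F+t$ for large $t$, this is a finite intersection. So $\partial F^*$ has size $N$.

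We have $F^*\subseteq F^*+1$. Hence there are integers $a_i$ such that $F^*$ consists of the families of the $X_t^i$ with $t\le a_i$. Group the families of slices $1,\dots,T$ by the value of $t-a_i$, and number the nonempty groups $1,\dots,J$ in increasing order. Each has at most $h$ families.

Let $\mathbf I_j$ be the set of variables outside $\mathbf X_0$ that occur both in the first $j$ groups and in a later group. It lies in a shift of $\partial F^*$, so its size is at most $N$. Index the rows of $A_j$ by the configurations of $\mathbf I_{j-1}$, and its columns by those of $\mathbf I_j$. An entry is zero if the two configurations conflict. Otherwise it is the product of the tables of group $j$, summed over the variables outside $\mathbf X_0$ that occur only in this group.

By shift invariance, these last variables include at most one copy of each $X^i$ from slices $1,\dots,T-1$, and at most one from slice $T$. So their size is at most $s^2$. □

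**Theorem 1.** *Let $d=\lceil\log(hT)\rceil$. There are sum-product programs for $Z_T$*

*(a) with $2N+4$ registers and time $O(h^2s^5T)$;*

*(b) with $S$ registers and time $O\big(hs^5(10Nd/S)^d\big)$, whenever $2d+8\le S\le N$.*

*Proof.* Loop over $x_0$ and accumulate the results. Whenever an entry of some $A_j$ is needed, compute it with two registers in time $O(hs^2)$. For (a), multiply the matrices from left to right, keeping two vectors.

For (b), let $b=\lfloor(S-4)/d\rfloor\ge S/(4d)$. Divide the configurations of each $\mathbf I_j$ into at most $5Nd/S$ classes of at most $b$ elements. The procedure $\mathrm{Push}(a,c,y,y')$ receives vectors $y$ and $y'$, supported on given classes of $\mathbf I_a$ and $\mathbf I_c$. It adds to $y'$ the restriction of $yA_{a+1}\cdots A_c$ to its class.

If $c=a+1$, it does so directly. Otherwise let $e=\lfloor(a+c)/2\rfloor$. For each class of $\mathbf I_e$, it sets a temporary vector $y''$ on that class to zero, and calls $\mathrm{Push}(a,e,y,y'')$ and then $\mathrm{Push}(e,c,y'',y')$.

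The initial call has $a=0$, $c=J$, the product of the slice-0 tables as $y$, and the accumulator as $y'$. At most $d$ temporary vectors exist at once, so $bd+4$ registers suffice. For each $x_0$ there are $O((10Nd/S)^d)$ calls, at a cost of $O(hs^4)$ per call. □

### 4.2 Finding interfaces in a program

The sets $F_g$ of an arbitrary program need not resemble past sets. Connectivity nevertheless forces many of them to have large boundaries.

**Lemma 3.** *Any two variables of slice $t$ are joined by a path of $\mathcal G_\infty^m$ within slices $t-h+1,\dots,t+h-1$.*

*Proof.* Let $\pi_j$ be the partition of $\{1,\dots,h\}$ that records which variables of slice $t$ are connected within slices $t,\dots,t+j$. By shift invariance, $\pi_{j+1}$ is a fixed function of $\pi_j$. It is also equal to or coarser than $\pi_j$. So the sequence is constant from $j=h-1$ on. The same holds towards the past.

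Now take any path between the two variables and split it at its visits to slice $t$. Each excursion can be replaced by one of depth at most $h-1$. □

Put

$$w=2h+\lceil6h\log N\rceil,\qquad m=\lfloor T/w\rfloor,$$

and suppose $m\ge1$. Cut slices $1,\dots,mw$ into $m$ *blocks* of $w$ consecutive slices. The *core* of a block omits its first $h$ and last $h$ slices.

A set $F$ of families *pins* a set $Q$ of blocks if the part of $\partial F$ in $Q$ has size at least $N$. It then pins every superset of $Q$. An instruction $g$ pins $Q$ if $F_g$ does. In that case, at most a fraction $1/N$ of the configurations of $Q$ are compatible with agreeing with $g$.

**Lemma 4.** *Let $Q$ be one block or two consecutive blocks. If $F$ does not pin $Q$, then either $F$ contains less than $1/3$ of the families of each core in $Q$, or it contains more than $2/3$ of the families of each.*

*Proof.* The boundary has fewer than $\log N$ variables in $Q$. Call a core slice *clean* if it is at distance at least $h$ from all of them. Fewer than $2h\log N$ core slices are not clean, so more than $2/3$ of each core is clean. By Lemma 3, a clean slice is entirely inside or entirely outside. By Proposition 1(a), all clean slices of $Q$ are on the same side. □

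Fix $x$ and a block $i$. Starting at the root of the parse tree of $x$, repeatedly move to a child that has the most families of core $i$ below it. Stop at the first node $v_i$ that has at most $2/3$ of these families. It has more than $1/3$ of them, so it is not a leaf. We call the number of its instruction the *stamp* $\tau_i(x)$.

For an interval $Q$ of blocks, the *span* of $Q$ is the integer interval $[\min_{i\in Q}\tau_i(x),\max_{i\in Q}\tau_i(x)]$.

**Lemma 5.**

*(a) The node $v_i$ pins block $i$. A node whose subtree contains exactly one of $v_i$ and $v_{i+1}$ pins $\{i,i+1\}$.*

*(b) For every $u$ in the span of $Q$, the assignment $x$ agrees with an instruction that is live at $u$ and pins one block or two consecutive blocks of $Q$.*

*Proof.* (a) The first claim follows from Lemma 4. For the second, suppose by symmetry that the subtree of $g$ contains $v_i$ but not $v_{i+1}$. Then $F_g$ contains more than $1/3$ of core $i$. It is either contained in $F_{v_{i+1}}$ or disjoint from it, so it contains at most $2/3$ of core $i+1$. Lemma 4 applies again.

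(b) If $u$ is a stamp $\tau_i(x)$ with $i\in Q$, take $v_i$. Otherwise $u$ lies strictly between the stamps of two consecutive blocks $i,i+1$ of $Q$. The tree path from $v_i$ to $v_{i+1}$ then has an edge with child $g$ and parent $p$ such that $g\le u<p$. Since $p$ reads the result of $g$, the instruction $g$ is live at $u$. By (a), it pins $\{i,i+1\}$. □

### 4.3 Bounding the time

Let $\ell=\lceil\log L\rceil$. A *dyadic interval* is obtained from $[1,2^\ell]$ by repeated halving. Its *middle* is the last point of its left half, or its only point if it is a singleton. The smallest dyadic interval that contains a span has its middle in that span.

We begin with a counting bound that shows the main mechanism.

**Proposition 2.** *With $j=\lfloor\log m\rfloor$, every sum-product program for $Z_T$ satisfies $2^\ell\binom{\ell+j}{j}\ge(N/S)^j$.*

*Proof.* Fix $x$, let $Q$ consist of all blocks, and repeat the following step $j$ times. Record the smallest dyadic interval containing the span of $Q$. Record an instruction given by Lemma 5(b) at its middle. Delete from $Q$ the first block or consecutive pair, in a fixed order, that this instruction pins, and keep the longer side. Each step divides $|Q|+2$ by at most two, so $Q$ is nonempty at the start of each step.

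The recorded intervals are nested, so they can be chosen in at most $2^\ell\binom{\ell+j}{j}$ ways. The instructions can then be chosen in at most $S^j$ ways. A record determines $j$ disjoint pinned sets, so it arises for at most a fraction $N^{-j}$ of the assignments. Every assignment has a record. □

This bound says nothing when $S$ is close to $N$, because it allows each of the $\log m$ scales to use all $S$ registers. We now prove that the scales must share them.

**Theorem 2.** *Consider a connected 2-TBN and a sum-product program for $Z_T$ with $S\le(1-\varepsilon)N$ registers, where $0<\varepsilon<1$. Put $\Gamma=(N/S)\log m$. Let $D\ge2$ be an integer such that $m\ge D^2$ and*

$$\varepsilon\sqrt D\ \ge\ 8\log D\,\log\Gamma. \tag{1}$$

*Then*

$$L\ \ge\ (m/D)^{\log\Gamma-10\log D}.$$

*Proof.* Write $\delta=\log D$. We have $\log\Gamma\ge1$, so (1) implies $D>10^4$. We may assume $\log\Gamma>10\delta$. Put

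$$\gamma=\log\Gamma-9\delta-1,\qquad \sigma=\frac{2D^3S}{\log m},$$

so that $\log(N/\sigma)=\gamma+6\delta$.

We describe a random experiment that reveals information about an assignment while closing in on a random block. We then bound this information from both sides.

**The experiment.** Choose an assignment $x$ and a block $z$, uniformly and independently. The *history* consists of everything announced so far. It determines an interval $Q$ of blocks containing $z$, and a dyadic interval $K$ containing the span of $Q$. Initially $Q$ consists of all blocks and $K=[1,2^\ell]$. While $|Q|\ge D$, perform the following round.

1. Announce the smallest dyadic interval $K'$ that contains the span of $Q$.

2. Cut $Q$, in a fixed way, into consecutive parts $P_1,\dots,P_D$ whose lengths differ by at most one. Each length is between $|Q|/(2D)$ and $2|Q|/D$. Let $P_c^+$ be the union of $P_c$ and its neighbouring parts.

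   For each $c$, draw $u_c$ from the conditional law of $\tau_z(x)$, given the history and the event $z\in P_c$. Given the history, these draws are independent of each other and of $(x,z)$. Announce them. Let $W$ be the set of instructions that, for some $c$, are live at $u_c$ and pin $Q$ but not $P_c^+$. Let $C$ be the set of $c$ for which $u_c$ is in the span of $Q$.

3. *Case A:* for some $a$, the assignment $x$ agrees with a member of $W$ that pins $P_a\cup P_{a+1}$. Announce the case and the least such $a$. Divide $Q$ into the central cell $P_a\cup P_{a+1}$ and the two possibly empty cells on its sides.

   *Case B:* otherwise, announce the case and $C$. The cells are the $D$ parts.

   In both cases, announce the cell $Q'$ that contains $z$, and continue with $(K',Q')$.

Each round discards at least one part, so

$$|Q'|\le\Big(1-\frac1{2D}\Big)|Q|. \tag{2}$$

The cells depend only on $x$ and the history. By induction, $z$ is therefore uniform in $Q$ given $x$ and the history, up to the announcement of $Q'$.

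Let $Y$ be the final history and $R$ the number of rounds. Sums without an index run over the rounds.

**Upper bound on the information.** The numbers $(|K'|/|K|)^{1+1/D}$, over all dyadic $K'\subseteq K$, sum to at most $(1-2^{-1/D})^{-1}\le2D$. By Gibbs' inequality, the conditional entropy of step 1 is at most

$$(1+1/D)\,\mathbb E\log(|K|/|K'|)+\log(2D).$$

Step 2 gives no information about $x$. Given the $u_c$, the set $C$ has at most $1+D(D+1)/2$ possible values, so step 3 has at most $D^3$ outcomes. The chain rule and telescoping give

$$I(x;Y)\le(1+1/D)\,\ell+5\delta\,\mathbb ER. \tag{3}$$

**Lower bound on the information.** We assign to each round a *gain* $G$, determined by the history. It will have the property that the history confines the restriction of $x$ to $Q\setminus Q'$ to a set of density at most $2^{-G}$.

In case A, put $G=0$ if $Q'$ is the central cell. Otherwise put $G=\log(N/|W|)$. This is valid because $x$ agrees with one of at most $|W|$ known instructions that pin the central cell.

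In case B, let $c\in C$, and take the instruction given by Lemma 5(b) at $u_c$. It pins some $P_a\cup P_{a+1}$, and hence $Q$. It is not in $W$, since case A fails. So it pins $P_c^+$. Thus the restriction of $x$ to $P_c^+$ lies in a known set of density at most $S/N\le2^{-\varepsilon}$.

Keep the elements of $C$ in a most frequent residue class modulo 3. Their sets $P_c^+$ are disjoint, and at most one of them meets $Q'$. Discard that one. We may thus put $G=\varepsilon\max(0,|C|/3-1)$.

The sets $Q\setminus Q'$ of different rounds are disjoint, and $x$ is uniform. Hence

$$I(x;Y)\ge\mathbb E\sum G. \tag{4}$$

We need two further lemmas about the experiment.

**Lemma 6.** *$\mathbb E\sum|W|\le2D^3S$.*

*Proof.* In a given round, let $P_{c^*}$ be the part containing $z$. Let $n$ be the number of instructions that are live at $\tau_z(x)$ and pin $Q$ but not $P_{c^*}^+$. Condition on the history up to step 1. Each value of $c^*$ has probability at least $1/(2D)$, so the definition of the $u_c$ gives

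$$\mathbb E|W|\le\sum_{c=1}^D\mathbb E[n\mid c^*=c]\le2D\,\mathbb En.$$

The number $\tau_z(x)$ is the same in all rounds, and at most $S$ instructions are live there. Suppose one of them is counted in some round. By (2), after $D^2$ further rounds the current interval is no longer than any part of that round. It contains $z$, so it lies in the set $P_{c^*}^+$ of that round. The instruction does not pin it, and is never counted again. Hence $\sum n\le D^2S$ for every outcome. □

**Lemma 7.** *In each round, given the history up to step 1, $\Pr(|C|<\sqrt D)\le5/\sqrt D$.*

*Proof.* Let $u^*$ be the middle of $K'$. Form a vector $u'$ from $(u_1,\dots,u_D)$ by replacing $u_{c^*}$ with $\tau_z(x)$. Given any value of $c^*$, the vector $u'$ has the same product law. So $u'$ and $c^*$ are independent.

Call an index $c$ *near* if fewer than $\sqrt D$ other entries of $u'$ lie in the closed interval between $u^*$ and $u'_c$. On each side of $u^*$, there are at most $\sqrt D+1$ near indices. So $c^*$ is near with probability at most $(2\sqrt D+2)\cdot2/D\le5/\sqrt D$.

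Both $u^*$ and $\tau_z(x)$ lie in the span of $Q$. Hence $|C|\ge\sqrt D$ whenever $c^*$ is not near. □

**Comparing gain and progress.** Let $\rho=\log(|Q|/|Q'|)$. Condition on $x$ and the history up to step 2, and let $V$ be the conditional expectation of

$$G+|W|/\sigma-\gamma\rho.$$

Since $z$ is uniform in $Q$, the conditional expectation of $\rho$ is the entropy of the cell containing $z$.

In case A, the central cell has probability $\beta\le4/D$. The binary entropy of $\beta$ is at most $2\sqrt\beta$, so the entropy of the cell is at most $1+4/\sqrt D$. When $z$ is outside the central cell, the inequality $\log y\le y$ gives $G+|W|/\sigma\ge\log(N/\sigma)=\gamma+6\delta$. By (1),

$$V\ge(1-4/D)(\gamma+6\delta)-\gamma(1+4/\sqrt D)\ge6\delta-\frac{8\log\Gamma}{\sqrt D}\ge6\delta-1.$$

In case B, the entropy of the cell is at most $\delta$. Since $\gamma+6\le\log\Gamma$, we get

$$V\ge G+6\delta-\delta\log\Gamma.$$

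Here $G\ge0$ always. If $|C|\ge\sqrt D$, then (1) gives $G\ge\delta\log\Gamma$.

By Lemma 7, the expectation of $V$ given the history at the start of the round is therefore at least

$$6\delta-1-\frac{5\delta\log\Gamma}{\sqrt D}\ge6\delta-2\ge5\delta.$$

We sum over the rounds, whose number is bounded. Using $\sum\rho\ge\log(m/D)$ and Lemma 6, we obtain

$$\mathbb E\sum G\ \ge\ 5\delta\,\mathbb ER+\gamma\log(m/D)-\log m.$$

Together with (3), (4) and $m\ge D^2$, this gives $(1+1/D)\,\ell\ge(\gamma-2)\log(m/D)$. Since $2<\gamma\le D$ and $\log L\ge\ell-1$, it follows that $\log L\ge(\gamma-4)\log(m/D)$. Finally, $\gamma-4\ge\log\Gamma-10\delta$. □

**Corollary 1.**

*(a) Fix a connected 2-TBN. With $2N+4$ registers, $Z_T$ can be computed in time $O(T)$. Every sum-product program with fewer than $N$ registers takes time at least $T^{(1-o(1))\log\log T}$.*

*(b) Fix $\varepsilon>0$. Let the connected 2-TBN and $S$ vary with $T\to\infty$, subject to $s\le T^{O(1)}$ and $3\log T\le S\le(1-\varepsilon)N$. The least time of a sum-product program for $Z_T$ with $S$ registers is*

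$$T^{(1+o(1))\log\left(\frac NS\log T\right)}.$$

*Proof.* In (a), take $\varepsilon=1/N$. In both parts, $h$ and $\log N$ are $O(\log T)$. Hence $\log m\sim\log T\sim d$, $\Gamma\to\infty$ and $\log\Gamma=O(\log T)$. For large $T$, Theorem 2 applies with $D=\lceil\log^3\Gamma\rceil$, and $\log D=o(\log\Gamma)$. This gives the lower bounds. The upper bounds follow from Theorem 1. □

### 4.4 Inference without caching

When no result may be reused, the minimum interface gives the exact order of growth for every fixed network.

**Theorem 3.** *For a fixed connected 2-TBN, the least time of a cache-free sum-product program for $Z_T$, with any number of registers, is $\Theta(T^{1+\log N})$.*

*Proof.* For the upper bound, use Lemma 2 and recursively condition on the middle index of the matrix product. This takes time $O((2N)^d)=O(T^{1+\log N})$.

For the lower bound, view the program as a binary tree with at most $L+1$ leaves. For a leaf $\lambda$ used by some parse tree, let $B_\lambda$ be the union of $\partial F_g$ over its ancestors $g$. By Lemma 1, all assignments whose parse trees use $\lambda$ coincide on $B_\lambda$. Hence, for uniform $x$,

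$$L+1\ \ge\ \mathbb E\sum_{\lambda\text{ used by }x}\mathrm{size}(B_\lambda).$$

Fix $x$. For each block $i$, choose a leaf $\lambda_i$ below $v_i$ whose family belongs to core $i$. These leaves are distinct. For an interval $Q$ of $r$ blocks, let $f(Q)$ be the sum, over $i\in Q$, of the size of the part of $B_{\lambda_i}$ in $Q$. With $\alpha=1+\log N$, we prove by induction that

$$f(Q)\ge\Big(\frac{r+2}{6}\Big)^\alpha\qquad(r\ge1).$$

This is clear for $r\le4$. For $r\ge5$, let $v$ be the lowest common ancestor of the $v_i$ with $i\in Q$. If $v$ is some $v_i$, it pins block $i$. Otherwise, two consecutive nodes $v_i,v_{i+1}$ lie in the subtrees of different children of $v$, and both children pin $\{i,i+1\}$ by Lemma 5(a). In either case, $Q$ has two consecutive blocks on which every $B_{\lambda_j}$, $j\in Q$, has size at least $N$.

Deleting these two blocks leaves intervals $Q_1$ and $Q_2$ with $f(Q)\ge N(f(Q_1)+f(Q_2))$. If both are nonempty, convexity gives

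$$f(Q)\ge2N\Big(\frac{r+2}{12}\Big)^\alpha=\Big(\frac{r+2}{6}\Big)^\alpha.$$

If one is empty, then $f(Q)\ge N(r/6)^\alpha$. This suffices, because $((r+2)/r)^\alpha\le(7/5)^{2\log N}\le N$.

Taking all blocks, we get $L+1\ge(m/6)^{1+\log N}$. □

The *treedepth* of a graph is the least height of a rooted forest on its nodes in which every edge of the graph joins a node to an ancestor. Its growth is known for certain narrow grids (Alpert, 2010). We obtain it for every connected 2-TBN.

**Corollary 2.** *For a fixed connected 2-TBN, let $k$ be the least number of variables in an interface. The treedepth of $\mathcal G_T^m$ is $k\log T+O(1)$.*

*Proof.* Make all variables binary, so that $N=2^k$. Conditioning along a forest of height $H$ gives a cache-free program of time $O(T2^H)$. By Theorem 3, $H\ge k\log T-O(1)$.

Conversely, remove $\mathbf X_0$, and then recursively remove the middle set $\mathbf I_j$ of Lemma 2. The pieces left at the end have at most $2h$ variables. This gives height at most $kd+3h$. □

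**Remark.** The lower bounds use only the set of monomials of $Z_T$. They therefore hold for any fixed, strictly positive, homogeneous parameters, when the inputs are soft evidence tables on the families.

They also hold for constant-free $(\max,+)$ programs that compute the best score of an assignment for all real log-tables. Indeed, the exponent vectors produced by such a program must have the same convex hull as those of $Z_T$. The only integer points of this hull are its 0/1 vertices, so the two sets of monomials are equal.

## 5 Examples

Take $k$ coupled binary chains, in which $X_t^i$ has the parents $X_{t-1}^i$ and $X_t^{i-1}$ whenever these exist. The chains are disjoint paths, so $N=2^k$. Absorbing one table acts on disjoint pairs of entries of the message, so it can be done in place with $N+2$ registers. Thus the bound $N$ in Corollary 1(a) cannot be raised by more than an additive constant in general. For $T=2^k$ and $k\to\infty$, we obtain:

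| Registers | Time |
|---|---|
| $N+2$ | at most $T^{2+o(1)}$ |
| $0.99N$ | $T^{(1+o(1))\log k}$ |
| $\sqrt N$ | $T^{(1/2+o(1))k}$ |

The constants in Theorem 2 are large, and its content is asymptotic. Proposition 2 already applies at moderate sizes. For $k=40$ and $T=10^7$, we have $m=1033$. The in-place program takes fewer than $2^{71}$ instructions, while every program with $2^{20}$ registers takes more than $2^{148}$.

The threshold does not depend on the largest clique. Attach a copy of a connected static network to each $X_t^k$, by one arc leaving $X_t^k$. This can make the treewidth arbitrarily large, and it leaves $N$ unchanged.

Two of our hypotheses are provably necessary. Without connectivity, $k$ independent binary chains have $N=2^k$, yet they can be processed in linear time with a constant number of registers. With negative constants, every formula can be evaluated in polynomial time with an absolute constant number of registers (Ben-Or and Cleve, 1992). Applied to the formula of Theorem 3, this would give time polynomial in $T$ for every fixed network.

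## 6 Conclusion

The minimum interface was introduced as a tool for building good triangulations. For connected dBNs with arbitrary tables, we have shown that it also constrains every sum-product program. It determines the memory needed for polynomial time within about a factor of two, the leading term of the time exponent in the range of Corollary 1(b), and the exact exponent without caching.

We leave open where the threshold lies between $N$ and $2N+4$ for a given network. It would also be interesting to know how far it can drop when a program may exploit fixed homogeneous parameters and the evidence concerns single variables only.
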